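# Compression Implies Extended Differential Privacy in the Central Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended differential privacy (XDP) is defined for every metric, but accurate mechanisms for comparing users usually depend on low dimension, random projections, or locality sensitive hashing (LSH). We show that, with a trusted curator, any form of compression is enough. Suppose that a table of pairwise scores among 2N users can always be described, to a prescribed tolerance, with b bits per user. We give a pure ε-XDP mechanism for N users whose output is, with high probability, correct for a dataset in which *every* user has moved by only O((b+1) log N/ε). The metric and the score are arbitrary. The mechanism is not computationally efficient.

We also prove converses. In every normed space, the compression rate determines the optimal additive error for releasing all distances, up to a logarithmic factor and an arbitrarily small constant change in stretch. For every fixed finite p, this gives stretch 1+η in ℓ_p with polylogarithmic error, independently of the dimension. Finally, we give an efficient mechanism that recommends k friends per user in any metric, with factor 2+η and additive error O(k log N/ε) for fixed η. For general metrics this error is optimal when η<1 and k≤√N, and any fixed factor below 2 forces error Ω(N/ε).

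## 1 Introduction

*Extended differential privacy* (XDP) [8] requires nearby inputs to produce similar output distributions. Its best-known instance is geo-indistinguishability [2]. The definition accepts any metric, but the standard mechanism does not scale: Laplace noise in $\mathbb R^n$ moves each user by about $n/\varepsilon$.

Fernandes, Kawamoto and Murakami [12] addressed this problem for *friend matching*, in which each user is told which other users have similar data. Their mechanism LSHRR hashes a vector to a few bits by locality sensitive hashing (LSH) and then randomizes the bits. It works in the local model, and its guarantee does not depend on $n$. It does need a metric that has an LSH scheme, and its privacy bound includes an additive term and a failure probability $\delta>0$. This leaves a basic question: *which property of a metric determines how accurately users can be compared under XDP?*

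We study this question in the central model, where a trusted curator publishes one output about all $N$ users. LSH is a restricted form of compression, since each hash is computed from one user's data. We show that the restriction can be dropped. It suffices that the table to be published has a short description, which may depend on the whole dataset in an arbitrary and unstable way. The number of bits per user then takes the place of the dimension.

The difficulty is to be accurate for *every* user. The exponential mechanism easily bounds the average error, but it can put all of the error on one person. We add *ghost users*, which carry no private data and may be placed anywhere at a fixed price. An outcome that misplaces a real user is then outweighed by one in which a ghost takes the wrong position and the real user keeps her own.

**Contributions.** All privacy guarantees and lower bounds below are for pure XDP ($\delta=0$).

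- We turn any code with $b$ bits per user into a mechanism, GhostEM, that displaces each user by $O((b+1)\log N/\varepsilon)$ (Theorem 1). This holds in every metric space and for scores of any fixed number of users. GhostEM is not efficient.
- We show that compression is also necessary in two settings. Under standard DP, the compression rate determines the optimal budget of every such task, up to a logarithmic factor (Theorem 4). Under XDP, it determines the optimal error for releasing distances in every normed space, up to a logarithmic factor and a factor $1+\eta$ in stretch (Theorem 5).
- We obtain stretch $1+\eta$ and error $O(\log^{p+3}N/\varepsilon)$ in $\ell_p^n$, for fixed $p<\infty$ and $\eta$ and for all $n$ (Corollary 2). For $p>2$, these spaces have no dimension-free hashes that approximate distances [6].
- We give an efficient mechanism, GreedyFM, for friend matching in every metric with factor $2+\eta$ (Theorem 3). For $k=1$, the worst-case optimal error jumps from $\Theta(\log N/\varepsilon)$ to $\Omega(N/\varepsilon)$ as the factor drops below 2 (Theorem 6).

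The proofs are in Appendix A.

## 2 Related Work

### 2.1 Extended DP and Distance Release

Noisy random projections give private estimates of Euclidean distances [18, 24]. In the central model, Cohen-Addad et al. [9] and Razeghi and Rahimi [21] release cosine similarities under approximate DP, with bounds on the Frobenius error. These methods rely on inner products. Our guarantees cover every entry and assume no such structure.

Private shortest paths [13, 23] concern a different problem, in which the graph is public and the edge weights are private.

### 2.2 Privacy-Preserving Friend Matching

Our starting point is [12]. The closest central-model work we know is by Hu, Nguyen and Rahimian [15], who use the same privacy definition as we do. They match $N$ private points to $N$ public points in $\mathbb R^n$ and prove that the optimal total excess cost is $\Theta(N\min\{n,\log N\}/\varepsilon)$. We bound the error of each user, in an arbitrary metric.

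GreedyFM uses the sparse vector technique [11] with one threshold noise per user, as do Dhulipala, Li and Liu [10]. Kaplan, Mansour and Stemmer [17] also charge positive answers to individual users.

### 2.3 Privacy and Compression

Non-private metric compression is studied in, for example, [16, 25]. Our notion of a code follows the probabilistic representations with which Beimel, Nissim and Stemmer [7] characterized pure private learning. There, the cost of the description is shared among many samples. Here, the output must be correct about each individual.

GhostEM is an exponential mechanism [20] with an inverse sensitivity score [3]. Its records use halving [19], as does the median mechanism [22]. To our knowledge, the ghost users and the exchange argument that analyzes them are new. Our lower bounds use the packing method [14] and ball growing [4].

## 3 Preliminaries

Let $(\mathcal X,d)$ be a metric or pseudometric space, let $N\ge2$, and write $[N]=\{1,\dots,N\}$. A *dataset* is a tuple $x\in\mathcal X^N$. User indices are public.

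### 3.1 Tasks and Codes

**Definition 1 (Task).** A *task of arity $m$* is a map $I$ from $\mathcal X^m$ to nonempty real intervals. It is *exact* if every interval is a single point. A *table* for $t$ users is a map $T:[t]^m\to\mathbb R$. It is *valid* for $y\in\mathcal X^t$ if $T(e)\in I(y_e)$ for all $e\in[t]^m$, where $y_e=(y_{e_1},\dots,y_{e_m})$.

No continuity is assumed. Our main example is the *gap task* $G(r,R)$ of arity 2, for $r\le R$. Its interval is $\{1\}$ at distances at most $r$, $\{0\}$ at distances above $R$, and $[0,1]$ otherwise. Deciding which of two users is closer to a third is a task of arity 3.

**Definition 2 (Code).** A *$B$-bit code* for $t$ users is a distribution $\mu$ on tables such that, for all $y\in\mathcal X^t$,
$$\mu\{T: T\text{ is valid for }y\}\ge2^{-B}.$$
The *rate* $b_N(I)$ is the infimum of $B/N$ over codes for $N$ users. For $D\ge1$, the *compression rate of $\mathcal X$ at stretch $D$* is $b_N(D)=\sup_{r>0}b_N(G(r,Dr))$.

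Any scheme that describes a valid table in $B$ bits gives such a code: decode a uniformly random string. Conversely, given public independent samples from $\mu$, the index of the first valid one has mean at most $2^B$.

**Lemma 1 (Doubling).** If $N\ge m$, a $B$-bit code for $N$ users gives a $(4m)^mB$-bit code for $2N$ users.

### 3.2 Distance Release and Friend Matching

A distance table $\hat d$ is *$(D,\alpha)$-accurate* if, for all $i,j$,
$$d(x_i,x_j)\le\hat d(i,j)\le D\,d(x_i,x_j)+\alpha .$$
We call $D$ the *stretch* and $\alpha$ the *error*.

Let $\rho_\ell(i)$ be the distance from user $i$ to her $\ell$-th nearest other user, and let $1\le k<N$. A *$k$-friend matching* gives each $i$ a list $f_1(i),\dots,f_k(i)$ of distinct other users. It is *$(c,\alpha)$-accurate* if, for all $i$ and $\ell\le k$,
$$d(x_i,x_{f_\ell(i)})\le c\,\rho_\ell(i)+\alpha .$$
Averaging over $\ell$ bounds the utility loss used in [12]. Sorting the rows of a $(D,\alpha)$-accurate table gives a $(D,\alpha)$-accurate matching for every $k$.

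### 3.3 Privacy Measure

**Definition 3 (XDP [8]).** A mechanism $Q$ on $\mathcal X^N$ provides *$\varepsilon$-XDP* if, for all datasets $x,x'$ and events $S$,
$$Q(x)[S]\le\exp\Big(\varepsilon\sum_{i}d(x_i,x_i')\Big)\,Q(x')[S].$$

For the discrete metric, this is standard $\varepsilon$-DP. The guarantee covers the entire output, including what other users are told. Budgets add under composition, and post-processing preserves XDP.

## 4 Privacy Properties of Compression

A natural way to exploit a short code is to output a table $T$ with probability proportional to $e^{-\varepsilon c_x(T)/2}$, where $c_x(T)$ is the least total movement that makes $T$ valid. A small example shows why this fails.

**One user can absorb all the error.** Let $\mathcal X$ consist of four points on the line:
$$u=0,\qquad u'=1/(\varepsilon N),\qquad h=N/\varepsilon,\qquad z=2N/\varepsilon .$$
Consider the exact task whose entry is 1 for the pair $\{u,h\}$ and 0 otherwise. Two bits per user describe any valid table.

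Put user 1 at $z$ and all others at $u$. The true table is zero and has weight 1. By moving user 1 to $h$ and some other users to $u'$, we obtain $2^{N-1}-1$ distinct nonzero tables. Each has weight at least $e^{-(N+1)/2}$. So the output is nonzero with probability tending to 1, and any nonzero table requires some user to move by $N/\varepsilon$.

**Why ghosts help.** The wrong position $h$ is attractive because it creates many outcomes. If a fictitious extra user may occupy $h$, just as many outcomes are available while user 1 stays at $z$. Compression is needed only to ensure that a moderate price per ghost keeps the mechanism from using up all the ghosts.

## 5 Privacy Mechanisms

Fix a budget $\varepsilon>0$ and a probability $\beta\in(0,1)$ with which utility may fail.

**Construction of GhostEM.** Let $I$ be a task of arity $m$ with a $bN$-bit code $\mu$ for $2N$ users. We call the indices in $[N]$ *real* and those in $[2N]\setminus[N]$ *ghosts*. Averaging $\mu$ over all permutations of $[2N]$ preserves the code property. We therefore assume that $\mu$ is permutation invariant.

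A *record* is a sequence of *corrections* $(e,+)$ or $(e,-)$, where $e\in[2N]^m$. We define records $w$ recursively, together with a set $A_w$ of surviving tables and the points $y\in\mathcal X^{2N}$ that *fit* $w$.

- The empty sequence is a record. All tables survive, and every $y$ fits it.
- For a record $w$, the *prediction* $P_w(e)$ is the smallest median of $T(e)$, where $T$ is drawn from $\mu$ conditioned on $A_w$.
- Appending $(e,+)$ keeps the tables in $A_w$ with $T(e)>P_w(e)$. A point $y$ fits the new sequence if it fits $w$ and $I(y_e)\subseteq(P_w(e),\infty)$. Appending $(e,-)$ is defined symmetrically. The new sequence is a record if some $y$ fits it.

By induction, if $y$ fits $w$, then every table valid for $y$ survives. Each correction keeps at most half of the surviving mass. Hence
$$2^{-bN}\le\mu(A_w)\le2^{-|w|}. \tag{1}$$
Thus predictions are well defined and $|w|\le bN$. The set of records is finite and does not depend on the data.

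Let $g(w)$ be the number of ghost indices that occur in $w$. Define
$$c_x(w)=\inf\Big\{\sum_{i\in[N]}d(x_i,y_i): y\text{ fits }w\Big\},$$
$$\lambda=1+\ln(3/\beta),\qquad K=b\big(\lambda+\ln(4(2N)^m)\big)+\ln(3/\beta).$$

**Definition 4 (GhostEM).** On input $x$, draw a record $w$ with probability proportional to
$$W_x(w)=\exp\big(\lambda|w|-Kg(w)-\tfrac\varepsilon2c_x(w)\big),$$
and output the restriction of $P_w$ to $[N]^m$.

The three terms reward corrections, charge for ghosts, and charge for moving real users.

**Construction of GreedyFM.** General metrics need $N^{\Omega(1/D)}$ bits per user at stretch $D$, by the girth argument recalled in [25]. Friend matching can avoid this cost, because users who are all close to one popular user are also close to one another.

A *round* has parameters $(r,\tau,\sigma)$. The curator draws independent Laplace noise $Z_i$ of scale $\sigma$ for each user. A *test* of $(i,j)$ at threshold $t$ succeeds if
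$$d(x_i,x_j)+Z_i+Z_j+\nu\le t,$$
where $\nu$ is fresh Laplace noise of scale $\sigma$. The round has two phases, each run in a fixed order.

1. For each pair $i<j$: if both have fewer than $k$ partners, test at $2r+3\tau$, and make them *partners* on success. Call a user *short* if she ends this phase with fewer than $k$ partners.
2. For each short $i$ and each $j\ne i$: if $i$ has made fewer than $k$ picks and $j$ has been picked fewer than $k$ times, test at $r+\tau$. On success, $i$ *picks* $j$.

The *candidates* of a user are her partners and her picks.

**Definition 5 (GreedyFM).** For $\eta\in(0,1]$, put $\theta=\eta/10$. For $s=0,1,\dots$, let
$$\tau_s=\tau_0(1+\theta)^s,\quad r_s=\frac{\tau_s-\tau_0}{\theta},\quad \beta_s=\frac{\beta}{2(s+1)^2},\quad \sigma_s=\frac{\tau_s}{3\ln(2N^2/\beta_s)},$$
where $\tau_0$ is chosen so that $\sum_s(1+6k)/\sigma_s=\varepsilon$. Run independent rounds with parameters $(r_s,\tau_s,\sigma_s)$, appending new candidates to each user's list. Stop when every list has at least $k$ entries, and output the first $k$ entries of each.

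## 6 Privacy and Utility Analyses of the Mechanisms

### 6.1 Guarantee for GhostEM

The following is our main result.

**Theorem 1 (Compression implies XDP).** Let $(\mathcal X,d)$ be any metric space. Let $I$ be a task of arity $m$ with a $bN$-bit code for $2N$ users. Then GhostEM provides $\varepsilon$-XDP. On every input $x$, with probability at least $1-\beta$, its output is valid for some $y\in\mathcal X^N$ with
$$\max_i d(x_i,y_i)=O\Big(\frac{(b+1)\,(m\ln N+\ln(1/\beta))}{\varepsilon}\Big).$$
If $I$ is exact, a variant achieves $O((b+\ln(N/\beta))/\varepsilon)$. The constants are absolute.

For distances, we apply the theorem at a geometric sequence of radii. Large radii need little budget, so the error does not depend on the diameter.

**Theorem 2 (Distance release).** Let $\mathcal X$ be any metric space with $b_N(D)<\infty$, and let $\eta\in(0,1]$. There is an $\varepsilon$-XDP mechanism whose output is $((1+\eta)D,\alpha)$-accurate with probability at least $1-\beta$, where
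$$\alpha=O\Big(\frac{D\,(b_N(D)+1)}{\eta^2\varepsilon}\ln\frac N{\eta\beta}\Big).$$

### 6.2 Examples

Following [12], a metric has an *LSH scheme* if some random $h:\mathcal X\to\{0,1\}$ satisfies $\Pr[h(u)\ne h(v)]=d(u,v)$ for all $u,v$. The angular distance $d_\theta$, which is the angle divided by $\pi$, is an example.

**Corollary 1 (LSH metrics).** If $d$ has an LSH scheme, all distances can be released with $\varepsilon$-XDP so that, with probability at least $1-1/N$, every absolute error is $O((\log^2N/\varepsilon)^{1/3})$.

The next example uses a code that depends on the whole dataset.

**Corollary 2 ($\ell_p$ metrics).** Fix $p\in[1,\infty)$ and $\eta\in(0,1]$. For every $n$, there is an $\varepsilon$-XDP mechanism on $\ell_p^n$ whose output is $(1+\eta,\,O(\log^{p+3}N/\varepsilon))$-accurate with probability at least $1-1/N$. The constant depends only on $p$ and $\eta$.

### 6.3 Guarantee for GreedyFM

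**Theorem 3 (Friend matching in every metric).** In any metric space, GreedyFM provides $\varepsilon$-XDP. With probability at least $1-\beta$, its output is $(2+\eta,\alpha)$-accurate for
$$\alpha=O\Big(\frac{k}{\eta\varepsilon}\ln\frac N{\eta\beta}\Big),$$
and it makes $O(N^2\eta^{-1}\log(2+\varepsilon\Delta))$ tests, where $\Delta$ is the diameter of the dataset.

## 7 Optimality of the Mechanisms

In this section, a mechanism must succeed with probability at least $2/3$ on every input.

### 7.1 Comparing Privacy and Compression

**Theorem 4 (Standard DP).** Fix $m$ and let $N\ge m$. Let $I$ be any task of arity $m$ on any set. Let $\varepsilon^*$ be the infimum of budgets with which a valid table can be released under pure DP. Then
$$b_N(I)\ln2-1\le\varepsilon^*\le O\big((b_N(I)+1)\log N\big).$$
If $I$ is exact, then $\varepsilon^*=O(b_N(I)+\log N)$. The constants depend only on $m$.

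Such budgets are typically large, since the output describes every user. XDP still gives a strong guarantee between nearby inputs, and for it we have the following characterization.

**Theorem 5 (Normed spaces).** Let $\mathcal X$ be any normed space. Let $\alpha^*(D)$ be the infimum of errors of $\varepsilon$-XDP mechanisms that release all distances with stretch $D$. For $D\ge1$ and $\eta\in(0,1]$,
$$\varepsilon\,\alpha^*((1+\eta)D)\le C\,\big(b_N(D)+1\big)\log N,$$
$$b_N((1+\eta)D)\le C\,\big(\varepsilon\,\alpha^*(D)+1\big)\log N,$$
where $C$ depends only on $D$ and $\eta$.

For norms, upper and lower bounds therefore transfer in both directions between private release and non-private compression.

### 7.2 The Threshold for Friend Matching

**Theorem 6 (Lower bounds).** Suppose an $\varepsilon$-XDP mechanism on $\ell_\infty^n$, with $n\ge2^N$ and $N\ge4$, outputs a $(c,\alpha)$-accurate $k$-friend matching.

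(a) If $1\le c<2$, then $\alpha\ge\dfrac{(2-c)(N-3)\ln2}{4\varepsilon}$.

(b) If $1\le c<3$, then $\alpha\ge\dfrac{3-c}{2\varepsilon}\ln\Big(\dfrac23\dbinom{N-1}k\Big)$.

With Theorem 3, this shows that the optimal error over general metrics is $\Theta(k\log N/\varepsilon)$ for fixed $c\in(2,3)$ and $k\le\sqrt N$.

### 7.3 Inapplicability of the Non-Interactive Local Model

A standard concentration argument shows that our dimension-free pure guarantees are impossible in the non-interactive local model with a public seed.

**Proposition 1.** Consider $N=3$ users on the unit sphere of $\mathbb R^n$ with metric $d_\theta$, where $n\ge20$ and $\varepsilon\le\sqrt n/3$. Suppose each user sends one message from a countable set, using a local randomizer that provides $\varepsilon$-XDP for every value of a public seed. Then no decoder gives a $(c,\alpha)$-accurate 1-friend matching with $\alpha<1/4$, for any $c$.

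This is consistent with LSHRR, whose guarantee for $d_\theta$ is not of this pure form.

## 8 Conclusion

With a trusted curator, every compressible table of fixed arity can be released under pure XDP, with a displacement per user that is nearly proportional to the number of bits per user. For distances in normed spaces, and for all such tasks under standard DP, compression is also necessary. Friend matching with a factor above 2 needs no assumption on the metric.

We leave open whether the logarithmic factor in Theorem 1 is needed for non-exact tasks, which codes admit efficient mechanisms, and what replaces the compression rate when $\delta>0$.

## A Proofs for the Technical Results

We first record two auxiliary facts. Let $\beta_s=\beta/(2(s+1)^2)$, so that $\sum_s\beta_s<\beta$. For $\theta\in(0,1]$,
$$\sum_{s\ge0}(1+\theta)^{-s}\ln(N/\beta_s)=O\big(\theta^{-1}\ln(N/(\theta\beta))\big). \tag{2}$$
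Indeed, the weights $(1+\theta)^{-s}$ sum to $(1+\theta)/\theta$. The weighted mean of $s+1$ is also $(1+\theta)/\theta$, so Jensen's inequality bounds the weighted mean of $\ln(s+1)$.

The second fact is the usual ball-growing argument [4].

**Lemma 2 (Clusters).** Let $x\in\mathcal X^N$, $r>0$ and $\Lambda=1+\log_2N$. There is a list of at most $N$ nonempty clusters $C\subseteq[N]$, of total size at most $2N$, such that:

- each cluster lies within distance $\Lambda r$ of one of its members, called its center;
- every pair at distance at most $r$ lies in a common cluster.

There are at most $(2N+1)^{2N}$ lists of nonempty subsets of $[N]$ with total size at most $2N$.

*Proof.* Choose a remaining user, and let $V_t$ be the set of remaining users within distance $tr$ of her. Take the least integer $t\ge0$ with $|V_{t+1}|\le2|V_t|$. Then $|V_t|\ge2^t$, so $t\le\log_2N$. Output $V_{t+1}$, remove $V_t$, and repeat.

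The removed sets are disjoint, so the total size is at most $2N$. When the first member of a pair at distance at most $r$ is removed, both members are in the current cluster.

For the count, write a list as a string of $2N$ symbols. Each symbol is a blank, or a user with a flag that marks the end of a cluster. ∎

**Proof of Lemma 1.** Split $[2N]$ into at most $4m$ blocks of size at most $\lfloor N/m\rfloor$. For each $m$-tuple of blocks, draw an independent table for their union, padded with arbitrary points to $N$ users. Read each entry from the table of its tuple of blocks. All of these tables are valid with probability at least $2^{-(4m)^mB}$. ∎

**Proof of Theorem 1.**

*Privacy.* By the triangle inequality, $|c_x(w)-c_{x'}(w)|\le\sum_id(x_i,x'_i)$. So each weight, and also the sum of the weights, changes by a factor of at most $\exp(\frac\varepsilon2\sum_id(x_i,x_i'))$. Hence the choice of $w$ provides $\varepsilon$-XDP. The output is a function of $w$ alone.

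*Utility.* Fix $x$ and write $Z=\sum_wW_x(w)$. The empty record has weight 1, so $Z\ge1$. For each record $w$, choose a point $y^w$ that fits $w$ and satisfies
$$\sum_{i\in[N]}d(x_i,y^w_i)\le c_x(w)+2/\varepsilon. \tag{3}$$
Put
$$\tau=\frac2\varepsilon\big(K+1+\ln(3N^2/\beta)\big),$$
which has the order claimed in the theorem. Consider three sets of records:

- $E_1$: $g(w)=N$.
- $E_2$: $g(w)<N$, and $d(x_j,y^w_j)>\tau$ for some real $j$.
- $E_3$: $P_w(e)\notin I(y^w_e)$ for some $e\in[N]^m$.

Outside these sets, the real part of $y^w$ is the required dataset. We show that each set has probability at most $\beta/3$.

*The ghosts are not used up.* There are $2(2N)^m$ possible corrections. By (1), there are at most $(4(2N)^m)^{bN}$ records. Each record in $E_1$ has weight at most $e^{\lambda bN-KN}$. By the choice of $K$, their total weight is at most $(\beta/3)^N\le\beta Z/3$.

*No user is far from her position.* We use two properties of records.

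First, let $\pi$ be a permutation of $[2N]$. Let $\pi w$ be $w$ with every index relabeled by $\pi$, and put $(\pi y)_{\pi(i)}=y_i$. Since $\mu$ is permutation invariant, induction on $|w|$ shows that $\pi w$ is a record, that $P_{\pi w}(\pi e)=P_w(e)$, and that $y$ fits $w$ exactly when $\pi y$ fits $\pi w$.

Second, whether $y$ fits $w$ depends only on the coordinates of $y$ at indices that occur in $w$.

Now let $w\in E_2$. Choose a real $j$ with $d(x_j,y^w_j)>\tau$ and a ghost $a$ that does not occur in $w$. Let $\pi$ exchange $j$ and $a$, and put $w'=\pi w$. Define
$$y'_a=y^w_j,\qquad y'_j=x_j,\qquad y'_i=y^w_i\ \text{ for all other } i .$$
The index $j$ does not occur in $w'$, and $y'$ agrees with $\pi y^w$ everywhere else. So $y'$ fits $w'$. By (3),
$$c_x(w')\le c_x(w)+2/\varepsilon-\tau .$$
Also $|w'|=|w|$ and $g(w')\le g(w)+1$. Therefore
$$W_x(w')\ge e^{\varepsilon\tau/2-K-1}\,W_x(w)=\frac{3N^2}{\beta}\,W_x(w).$$
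The triple $(w',j,a)$ determines $w$, so each $w'$ arises from at most $N^2$ records. Summing over $E_2$ bounds its total weight by $\beta Z/3$.

*No correction is missing.* Let $w\in E_3$, and choose $e\in[N]^m$ with $P_w(e)\notin I(y^w_e)$. Since $I(y^w_e)$ is an interval, it lies entirely above or entirely below $P_w(e)$. Appending the corresponding correction gives a record $w'$ that $y^w$ fits.

We have $|w'|=|w|+1$ and $g(w')=g(w)$. By (3), $c_x(w')\le c_x(w)+2/\varepsilon$. Hence
$$W_x(w')\ge e^{\lambda-1}W_x(w)=\frac3\beta\,W_x(w).$$
Deleting the last correction recovers $w$, so the map $w\mapsto w'$ is injective. Thus $E_3$ has total weight at most $\beta Z/3$.

*Exact tasks.* Here a record is instead a pair $w=(S,T)$, where $[N]\subseteq S\subseteq[2N]$ and $T$ is the true table of some $y$ on the indices $S$. Such a $y$ is said to fit $w$. Put $g(w)=|S|-N$ and $K=(b+1)\ln2+\ln(3/\beta)$. Use the weights $\exp(-Kg(w)-\varepsilon c_x(w)/2)$, and output $T$ on $[N]^m$. Privacy follows as before, and $E_3$ has no counterpart.

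The true table of $x$ on $[N]$ has weight 1. Every true table on $[2N]$ has $\mu$-mass at least $2^{-bN}$, so there are at most $2^{N+bN}$ records. This bounds $E_1$.

For $E_2$, choose $a\notin S$ and define $y'$ as above. Let $w'$ consist of $S\cup\{a\}$ and the true table of $y'$ on that set. Deleting $j$ and renaming $a$ as $j$ recovers $w$. The same weight comparison then applies, with $\tau$ defined from the new $K$. ∎

**Proof of Theorem 2.** Put $b=b_N(D)$, $\theta=\eta/8$ and $r_s=r_0(1+\theta)^s$. By Lemma 1, each task $G(r_s,Dr_s)$ has a $64(b+1)N$-bit code for $2N$ users. By Theorem 1, GhostEM solves it with displacement at most $\theta r_s$ and failure probability at most $\beta_s$, using a budget
$$\varepsilon_s=\frac{C_0(b+1)\ln(N/\beta_s)}{\theta r_s},$$
where $C_0$ is an absolute constant. Choose $r_0$ so that $\sum_s\varepsilon_s=\varepsilon$. By (2),
$$r_0=O\Big(\frac{b+1}{\eta^2\varepsilon}\ln\frac N{\eta\beta}\Big).$$

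Run these mechanisms independently for $s=0,1,\dots$. Set $\hat d(i,j)=(D+2\theta)r_s$ for the first $s$ at which entry $(i,j)$ equals 1. Stop when all entries are set.

In a successful run at scale $s$, the entry equals 1 if $d(x_i,x_j)\le(1-2\theta)r_s$. It equals 1 only if $d(x_i,x_j)\le(D+2\theta)r_s$. Almost surely only finitely many runs fail, by the Borel–Cantelli lemma, so the procedure stops. Composition along each finite history gives $\varepsilon$-XDP.

Suppose all runs succeed. Then $d(x_i,x_j)\le\hat d(i,j)$. If the entry is set at $s=0$, then $\hat d(i,j)=(D+2\theta)r_0$, which we take as $\alpha$. Otherwise $d(x_i,x_j)>(1-2\theta)r_{s-1}$. Since $\theta\le1/8$,
$$\hat d(i,j)\le\frac{(D+2\theta)(1+\theta)}{1-2\theta}\,d(x_i,x_j)\le(1+7\theta)D\,d(x_i,x_j).\qquad∎$$

**Proof of Corollary 1.** For $a\in(0,1]$, consider the task $I(u,v)=[d(u,v)-a,\,d(u,v)+a]$. By Hoeffding's inequality and a union bound, any $2N$ points have hashes of length $O(a^{-2}\log N)$ whose normalized Hamming distances form a valid table. So Theorem 1 applies with $b=O(a^{-2}\log N)$.

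By the triangle inequality, the error is $a+O(a^{-2}\log^2N/\varepsilon)$. Take $a=(\log^2N/\varepsilon)^{1/3}$. If this exceeds 1, the zero table already suffices. ∎

**Proof of Corollary 2.** It is enough to show $b_N(1+\eta)=O(\log^{p+2}N)$ for every fixed $\eta$. We can then apply this bound and Theorem 2, each with $\eta/3$. The code uses exponential scaling [1]; see [5] for related data-dependent sketches of $\ell_p$.

By scaling, let $r=1$. Take the clusters of Lemma 2, and translate each so that its center is the origin. This gives at most $2N$ vectors of norm at most $\Lambda$.

Let $E_1,\dots,E_n$ be independent exponential variables of mean 1, and put $F(v)_l=v_l/E_l^{1/p}$. Then
$$\Pr[\|F(v)\|_\infty\le t]=\exp\big(-(\|v\|_p/t)^p\big).$$
Let $\tilde F(v)$ be $F(v)$ with each coordinate rounded toward zero to a multiple of $\theta=\eta/8$. Say that $(u,v)$ *passes* if $\|\tilde F(u)-\tilde F(v)\|_\infty\le1+\eta/2$. Rounding changes this distance by at most $\eta/4$. Hence:

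- if $\|u-v\|_p\le1$, the pair passes with probability at least $\exp(-(1+\eta/4)^{-p})>1/e$;
- if $\|u-v\|_p>1+\eta$, it passes with probability at most $1/e$.

So $L=O(\log N)$ independent repetitions classify all such pairs inside all clusters correctly, with probability at least $3/4$.

The total binary length of the nonzero integers $|\tilde F(v)_l|/\theta$ has mean
$$\sum_l\sum_{j\ge0}\Pr\big[|F(v)_l|\ge2^j\theta\big]\le\sum_{j\ge0}\Big(\frac{\|v\|_p}{2^j\theta}\Big)^p\le2(\Lambda/\theta)^p .$$
By Markov's inequality, some choice of the variables classifies correctly and has total length at most $U=8NL(\Lambda/\theta)^p$ over all vectors and repetitions.

At most $U$ entries are then nonzero. Rename the coordinates that occur by integers up to $U$, which preserves the $\ell_\infty$ distances. The clusters and all rounded vectors can now be written in $O(U\log N)=O(N\log^{p+2}N)$ bits. The decoder outputs 1 for a pair exactly when some cluster containing it classifies it as near. ∎

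**Proof of Theorem 3.**

*Privacy.* Fix the sequence of test results in one round. It determines which tests are made. By construction, each user takes part in at most $3k$ successful tests.

Suppose user $j$ moves by a distance $t$. Increase $Z_j$ by $t$, and decrease $\nu$ by $2t$ in each successful test that involves $j$. Then failed tests still fail and successful tests still succeed. This translation changes the noise density by a factor of at most $e^{(1+6k)t/\sigma}$. Moving the users one at a time shows that the round provides $((1+6k)/\sigma)$-XDP. These budgets sum to $\varepsilon$.

*One round.* Round $s$ uses at most $2N^2$ Laplace variables. With probability at least $1-\beta_s$, each has magnitude at most $\tau_s/3$. Call the round *good* in this case. We claim that in a good round, with the subscript $s$ omitted:

1. every candidate of $i$ is within distance $2r+4\tau$ of $i$;
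2. if $\ell\le k$ and $\rho_\ell(i)\le r$, then $i$ has at least $\ell$ candidates.

The first claim follows from the thresholds. The second is immediate unless $i$ is short.

Let $i$ be short, and let $j\ne i$ be within distance $r$ of $i$. Suppose $j$ has already been picked $k$ times when the pair $(i,j)$ is considered. The $k$ pickers are short users other than $i$, each within $r+2\tau$ of $j$. They are therefore within $2r+2\tau$ of $i$. Every pair of short users was tested in the first phase, and a test at this distance succeeds. So $i$ has $k$ partners, a contradiction.

Thus $i$ either makes $k$ picks or picks every user within distance $r$. This proves the second claim.

*All rounds.* A good round with $r_s\ge\Delta$ completes all lists. By the Borel–Cantelli lemma, the mechanism stops almost surely. With probability at least $1-\beta$ all rounds are good, which we now assume.

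Let $s$ be least with $r_s\ge\rho_\ell(i)$. Since $r_0=0$ and $r_{s+1}=(1+\theta)r_s+\tau_0$, we have $r_s\le(1+\theta)\rho_\ell(i)+\tau_0$. The $\ell$-th entry of the list of $i$ appears by round $s$. Its distance from $i$ is therefore at most
$$2r_s+4\tau_s=(2+4\theta)r_s+4\tau_0\le(2+\eta)\rho_\ell(i)+7\tau_0 .$$
By (2), $\tau_0=O(k\ln(N/(\eta\beta))/(\eta\varepsilon))$. Finally, $\tau_0\ge1/\varepsilon$, so $r_s\ge\Delta$ after $O(\eta^{-1}\log(2+\varepsilon\Delta))$ rounds. ∎

**Proof of Theorem 4.** Let $Q$ be an $\varepsilon$-DP mechanism for the task, and fix a dataset $x^0$. For every $x$, the distribution $Q(x^0)$ gives mass at least $\frac23e^{-\varepsilon N}$ to the tables valid for $x$. So $Q(x^0)$ is a code, and $b_N(I)\ln2\le\varepsilon+1$.

For the upper bounds, apply Lemma 1 and Theorem 1 with the discrete metric and $\beta=1/3$. A budget of the stated order makes the displacement less than 1, which forces $y=x$. ∎

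**Proof of Theorem 5.** The first inequality is Theorem 2 with $\beta=1/3$.

For the second, let $Q$ be a $(D,\alpha)$-accurate $\varepsilon$-XDP mechanism with $\alpha>0$. Put $r=\alpha/\eta$ and $R=Dr+\alpha\le(1+\eta)Dr$. We define a distribution $\mu$ on tables that does not depend on any data.

Choose uniformly a list of nonempty subsets of $[N]$ with total size at most $2N$. For each set $C$ in the list, independently run $Q$ on the all-zero dataset, and mark the pairs in $C$ with $\hat d\le R$. Output 1 on pairs that are marked at least once, and 0 elsewhere.

Fix a dataset $x$. With probability at least $(2N+1)^{-2N}$, the chosen list is the one given by Lemma 2. For a cluster $C$ with center $j$, define $x^C_i=x_i-x_j$ for $i\in C$ and $x^C_i=0$ otherwise. Distances within $C$ are unchanged, and $\sum_i\|x^C_i\|\le|C|\Lambda r$. By XDP, the run on the all-zero dataset is $(D,\alpha)$-accurate for $x$ on $C$ with probability at least $\frac23e^{-\varepsilon|C|\Lambda r}$.

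If this happens for every cluster, all pairs at distance at most $r$ are marked, and no pair at distance above $R$ is marked. Hence
$$\mu\{T:T\text{ is valid for }x\text{ in }G(r,R)\}\ge(2N+1)^{-2N}\,(2/3)^N\,e^{-2\varepsilon N\Lambda r}.$$
It follows that $b_N(G(r,R))=O((1+\varepsilon\alpha/\eta)\log N)$. The same distribution is a code for $G(r,(1+\eta)Dr)$. In a normed space, the rate of this task does not depend on $r$, by scaling. Letting $\alpha$ decrease to $\alpha^*(D)$ completes the proof. ∎

**Proof of Theorem 6.** Suppose $F$ datasets have pairwise disjoint sets of accurate outputs, and any two are within total distance $t$. Under the first dataset, each of these sets has probability at least $\frac23e^{-\varepsilon t}$. Hence
$$\varepsilon t\ge\ln(2F/3). \tag{4}$$
Each metric below has at most $2^N$ points. It embeds isometrically in $\ell_\infty^n$ by mapping each point to its vector of distances.

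(a) Let $R>\alpha/(2-c)$. Take points $v_1,\dots,v_{N-2}$ and a point $h_S$ for each $S\subseteq[N-2]$. Set $d(v_i,h_S)=R$ for $i\in S$, and set all other distances between distinct points to $2R$. This is a metric.

In the dataset $(v_1,\dots,v_{N-2},h_S,h_{[N-2]\setminus S})$, each $v_i$ has exactly one user at distance $R$. Since $2R>cR+\alpha$, that user must be her first friend. So an accurate output determines $S$. Apply (4) with $F=2^{N-2}$ and $t=4R$, and let $R$ decrease to $\alpha/(2-c)$.

(b) Let $R>\alpha/(3-c)$. Take points $v_1,\dots,v_{N-1}$ and a point $h_S$ for each $k$-subset $S\subseteq[N-1]$. Set $d(v_i,h_S)=R$ for $i\in S$ and $3R$ for $i\notin S$. Set all other distances between distinct points to $2R$. Every triangle is equilateral, or has one side $2R$ and two sides in $\{R,3R\}$. So this is a metric.

In the dataset $(v_1,\dots,v_{N-1},h_S)$, the list of the last user must consist of $S$, since $3R>cR+\alpha$. Apply (4) with $F=\binom{N-1}k$ and $t=2R$, and let $R$ decrease to $\alpha/(3-c)$. ∎

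**Proof of Proposition 1.** Fix a seed and a user. Let $q_z(u)$ be the probability that she sends message $z$ on input $u$. By XDP, $\sqrt{q_z}$ is Lipschitz on the sphere, and $|\nabla\sqrt{q_z}|\le\frac\varepsilon{2\pi}\sqrt{q_z}$ almost everywhere.

The Poincaré inequality on the sphere states that $\operatorname{Var}f\le\mathbb E|\nabla f|^2/(n-1)$. For independent uniform $u$ and $v$, it gives
$$\mathbb E\sum_z\Big(\sqrt{q_z(u)}-\sqrt{q_z(v)}\Big)^2\le\frac{\varepsilon^2}{2\pi^2(n-1)}<0.08^2 .$$
The total variation distance between the two message distributions is at most the square root of the sum. Its mean is therefore below $0.08$.

Give the three users independent uniform inputs $(u,v,v')$. One of the other two users, say user 3, is recommended to user 1 with probability at least $1/2$. On the dataset $(u,u,v')$, this probability is still at least $0.42$. By symmetry and Markov's inequality,
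$$\Pr[d_\theta(u,v')<1/4]=\Pr[\langle u,v'\rangle>1/\sqrt2]\le1/n\le0.05 .$$
So with probability at least $0.37>1/3$, user 1 receives a friend at distance at least $1/4$, although $\rho_1(1)=0$. Some fixed dataset then has failure probability above $1/3$. ∎
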